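\documentclass[envcountsame,runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\sip}{\mathsf{sip}}
\newcommand{\accel}{\mathsf{accel}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\unsat}{\mathsf{unsat}}
\newcommand{\rs}{\leadsto_{\mathit{rs}}}

\title{Short Proofs for Acceleration Driven\\ Clause Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for Acceleration Driven Clause Learning}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
\emph{Acceleration Driven Clause Learning} (ADCL) is a calculus of Frohn and
Giesl for linear \emph{Constrained Horn Clauses}. We give short, self-contained
proofs of its three main properties: it is sound, it is refutationally complete
with a reasonable strategy, and it need not terminate. The first two proofs
measure the distance from a trace to a target. The third applies the divergence
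of the harmonic series to four clauses of linear arithmetic, and it holds for
every strategy. Like the original work, we assume oracles for satisfiability,
redundancy, and exact acceleration. We read the side condition of the rule
\textsc{Backtrack} as excluding all clauses with head $\bot$, which is necessary
for soundness.
\end{abstract}

\section{Introduction}

Many verification problems can be expressed as satisfiability of
\emph{Constrained Horn Clauses} (CHCs). For linear CHCs, Frohn and Giesl
introduced the calculus ADCL \cite{adcl}. It searches depth-first for a
resolution proof, replaces recursive parts of the proof by their transitive
closure, and blocks clauses in order to prune the search. Assuming oracles for
satisfiability, redundancy, and exact acceleration, they show that ADCL is
sound, that it is refutationally complete with a \emph{reasonable strategy}, and
that it does not always terminate \cite[Thm.~12, 15, and 18]{adcl}.

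Each of these results has its own machinery in \cite{adcl}. Soundness is proved
by following a minimal refutation through a derivation. Completeness is proved
by aligning the trace with the positions of a fixed refutation. The longest
proof is the one of non-termination. It encodes a square-free sequence by means
of Turing completeness, extends the calculus with regular languages, and replays
a derivation on a second CHC problem.

In this paper, we prove all three results under the same assumptions and without
this machinery. (One side condition of the calculus has to be made precise, see
Remark~\ref{rem:query}.) We assign one number to each sequence of clauses, its
\emph{distance} to a target. A one-line invariant then shows that if ADCL answers
$\sat$, the finitely many traces that it has exhausted cover all derivable
atoms. This yields soundness, together with the least model. Decreasing the
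distance greedily yields completeness. For non-termination, it remains to find
a problem whose derivable atoms are not covered by finitely many traces.

\begin{example}\label{ex:three}
Let $\Phi_3$ consist of the following four CHCs over linear integer arithmetic:
\begin{align*}
 X \geq 1 \land X \leq 2 &\implies \mathsf{P}(X)\\
 \mathsf{P}(X) \land Y = 3X + r &\implies \mathsf{P}(Y)
   \qquad \text{for } r \in \{0,1,2\}
\end{align*}
The derivable atoms are $\mathsf{P}(1), \mathsf{P}(2), \mathsf{P}(3), \ldots$
We will see that the atoms $\mathsf{P}(y)$ derived by any single trace satisfy
$\sum 1/y \leq 3/2$, however deeply accelerations are nested. As the harmonic
series diverges, ADCL cannot prove that $\Phi_3$ is satisfiable.
\end{example}

Sect.~\ref{sec:prelim} fixes the notation. In Sect.~\ref{sec:adcl}, we recall
the calculus and prove its properties, using no result of \cite{adcl}.
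Sect.~\ref{sec:related} compares our arguments with earlier ones and names the
ideas that we borrow.

\section{Preliminaries}\label{sec:prelim}

As in \cite{adcl}, we fix a complete background theory with a carrier of ground
terms, and a signature of uninterpreted predicates.

\paragraph{Constrained Horn Clauses.}
A \emph{linear CHC}, or \emph{clause}, is a universally quantified formula
$\eta \land \psi \implies \eta'$. Its \emph{condition} $\psi$ is a
quantifier-free formula of the theory in negation normal form. Its \emph{body}
$\eta$ is $\top$ or an uninterpreted atom, and its \emph{head} $\eta'$ is $\bot$
or an uninterpreted atom. The arguments of these atoms are pairwise different
variables; other terms abbreviate equations in $\psi$.

A clause with body $\top$ is a \emph{conditional empty clause} if its head is
$\bot$, and a \emph{fact} otherwise. Any other clause is a \emph{query} if its
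head is $\bot$, and a \emph{rule} otherwise. A rule is \emph{recursive} if its
body and head have the same predicate. A clause is \emph{conjunctive} if $\psi$
is a conjunction of literals. A \emph{CHC problem} is a finite set of clauses.

We view clauses as sets of edges. The \emph{nodes} are $\top$, $\bot$, and the
ground atoms. For a clause $c = (\eta \land \psi \implies \eta')$, we write
$x \to_c y$ if some assignment that satisfies $\psi$ maps $\eta$ to $x$ and
$\eta'$ to $y$. No edge enters $\top$ or leaves $\bot$. For a CHC problem
$\Phi$, let $\to_\Phi$ be the union of the relations $\to_c$ with $c \in \Phi$.
A node $x$ is \emph{reachable} if $\top \to_\Phi^* x$. Every model of $\Phi$
satisfies all reachable nodes. If $\bot$ is unreachable, then the reachable
atoms form a model, which is thus the least one. Hence $\Phi$ is unsatisfiable
iff $\bot$ is reachable.

The \emph{resolvent} of two clauses is obtained by renaming them apart,
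unifying the head of the first with the body of the second, and conjoining the
conditions. If these are not atoms with the same predicate, then the resolvent
has the condition \emph{false}. In both cases, its relation is the composition of
the two relations. So for a sequence $u = c_1 \cdots c_n$ of clauses, we let
$\to_u$ be the composition of $\to_{c_1}, \ldots, \to_{c_n}$ in this order. For
the empty sequence $\varepsilon$, it is the identity. We define
\[
 R(u) := \{ y \mid \top \to_u y \}.
\]
A non-empty sequence $u$ is \emph{recursive} if its resolvent is. The condition
of this resolvent is satisfiable iff ${\to_u} \neq \emptyset$, and $u$ is a
\emph{refutation} iff $\bot \in R(u)$.

\paragraph{Acceleration Techniques.}
We assume a function $\accel$ that maps each recursive sequence $v$ of
conjunctive clauses to a recursive conjunctive clause whose relation is
$\to_v^+$. Its condition may belong to an extension of the background theory.

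\section{Acceleration Driven Clause Learning}\label{sec:adcl}

Sect.~\ref{sec:sip} and \ref{sec:calc} restate the calculus of \cite{adcl} in
terms of relations. The proofs are in Sect.~\ref{sec:props}.

\subsection{Syntactic Implicants and Redundancy}\label{sec:sip}

Take a clause and an assignment that satisfies its condition, and replace the
condition by the conjunction of those of its literals that the assignment
satisfies. Let $\sip(\Pi)$ be the set of all clauses that arise in this way from
a CHC problem $\Pi$. It is finite and has the same edges as $\Pi$. It contains
every conjunctive clause of $\Pi$ whose condition is satisfiable.

For non-empty sequences of clauses, $v \sqsubseteq v'$ means
${\to_v} \subseteq {\to_{v'}}$, and $v \sqsubset v'$ means that this inclusion
is strict. We call $v$ \emph{redundant} w.r.t.\ a set of clauses if
$v \sqsubseteq d$ for one of its elements $d$. For $a = \accel(v)$, we have
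\begin{equation}\label{eq:trans}
 v \sqsubseteq a \qquad\text{and}\qquad aa \sqsubseteq a.
\end{equation}

\subsection{The ADCL Calculus}\label{sec:calc}

\begin{definition}[State]
A \emph{state} $(\Pi, t, [B_0,\ldots,B_k])$ consists of a CHC problem $\Pi$, a
\emph{trace} $t = c_1 \cdots c_k$ over $\sip(\Pi)$, and sets
$B_i \subseteq \sip(\Pi)$. We write $t_i := c_1 \cdots c_i$, so that
$t_0 = \varepsilon$ and $t_k = t$. A clause $c$ is \emph{blocked} if it is
redundant w.r.t.\ $B_k$. It is \emph{active} if it is not blocked and
${\to_{tc}} \neq \emptyset$.
\end{definition}

\begin{definition}[ADCL]
A derivation starts with the rule \textsc{Init}, which is
$\Phi \leadsto (\Phi,\varepsilon,[\emptyset])$. The other rules apply to a state
$(\Pi,t,[B_0,\ldots,B_k])$. Here, \emph{popping} means moving to
$(\Pi, t_{k-1}, [B_0,\ldots,B_{k-2},B_{k-1} \cup \{c_k\}])$.
\begin{description}
\item[\textsc{Step}.] If $c \in \sip(\Pi)$ is active, move to
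 $(\Pi, tc, [B_0,\ldots,B_k,\emptyset])$.
\item[\textsc{Accelerate}.] If $t = t_j v$ where $v$ is recursive, \emph{learn}
 $a := \accel(v)$ and move to
 $(\Pi \cup \{a\}, t_j a, [B_0,\ldots,B_j,\{a\}])$.
\item[\textsc{Covered}.] If $t = t_j v$ with $j < k$, and some
 $d \in \sip(\Pi)$ satisfies $v \sqsubset d$, or $v \sqsubseteq d$ and
 $|v| > 1$, then pop.
\item[\textsc{Backtrack}.] If $k > 0$, the head of $c_k$ is not $\bot$, and no
 rule or query of $\sip(\Pi)$ is active, then pop.
\item[\textsc{Refute}.] If $\bot \in R(t)$, move to $\unsat$.
\item[\textsc{Prove}.] If $k = 0$ and no fact or conditional empty clause of
 $\sip(\Pi)$ is active, move to $\sat$.
\end{description}
\end{definition}

\begin{remark}\label{rem:query}
In \cite{adcl}, \textsc{Backtrack} requires that $c_k$ is not a query. This
agrees with our condition unless the input contains conditional empty clauses.
These must be excluded as well, since otherwise \textsc{Step},
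\textsc{Backtrack}, and \textsc{Prove} would derive $\sat$ from
$\{\top \implies \bot\}$. The later presentation in \cite[Def.~5]{adclnt} uses
the same condition as we do.
\end{remark}

Three properties of derivations from $\Phi$ follow directly from the rules.
First, $\Pi$ only grows. Second, ${\to_\Pi} \subseteq {\to_\Phi^+}$, so all
nodes in $R(t)$ are reachable. Third, ${\to_t} \neq \emptyset$, because
\textsc{Step} requires it, \textsc{Accelerate} can only enlarge $\to_t$, and
popping passes to a prefix. In particular, a learned clause has a satisfiable
condition, so it belongs to $\sip(\Pi)$ from the moment it is learned.

\subsection{Properties of ADCL}\label{sec:props}

Fix the input $\Phi$ and a node $z$. The \emph{distance} from a sequence $u$ of
clauses to $z$ is
\[
 \delta(u) := \min\{ n \mid y \to_\Phi^n z \text{ for some } y \in R(u) \},
 \qquad \text{where } \min\emptyset = \infty.
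\]
So $\delta(u) = 0$ iff $z \in R(u)$, and $\delta(\varepsilon) < \infty$ iff $z$
is reachable. Moreover:
\begin{align}
 &\text{If } v \sqsubseteq v', \text{ then } \delta(uv') \leq \delta(uv).
   \label{eq:mono}\\
 &\text{If } 0 < \delta(u) < \infty, \text{ then } \delta(uc) < \delta(u)
   \text{ for some } c \in \sip(\Phi). \label{eq:progress}
\end{align}
Indeed, \eqref{eq:mono} holds as $R(uv) \subseteq R(uv')$. For
\eqref{eq:progress}, take a clause that provides the first edge of a shortest
path from $R(u)$ to $z$.

A trace is \emph{exhausted} in a derivation if \textsc{Backtrack} or
\textsc{Prove} is applied to a state with this trace. In such a state, every
$c \in \sip(\Pi)$ with $R(tc) \neq \emptyset$ is blocked. This holds because
such a $c$ is a rule or query if $k > 0$, and a fact or conditional empty clause
if $k = 0$.

\begin{lemma}[Coverage]\label{lem:cover}
In every derivation $\Phi \leadsto^* \sat$, each reachable node belongs to
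$R(t)$ for some exhausted trace $t$.
\end{lemma}

\begin{proof}
Assume that a reachable node $z$ is a counterexample, and let $\delta$ be the
distance to $z$. Then $\delta(\varepsilon) < \infty$, and $\delta(t) > 0$ for
all exhausted traces $t$, including $\varepsilon$. Let $C$ be the set
$\sip(\Pi)$ of the last state, and let $h(c)$ be the number of clauses
$d \in C$ with $c \sqsubset d$. For $u \in C^*$ and $c \in C$, we define
\[
 \rank(uc) := (\delta(uc),\, |u|,\, h(c)),
\]
and we compare ranks lexicographically. For a state
$(\Pi,t,[B_0,\ldots,B_k])$ and $0 \leq i \leq k$, let
\[
 \mu_i := \min\{ \rank(t_j c) \mid 0 \leq j \leq i,\ c \in \sip(\Pi) \}.
\]
By \eqref{eq:progress} for $u = \varepsilon$, this minimum exists and its first
component is finite. We claim that all states of the derivation satisfy
\begin{equation}\label{eq:inv}
 \mu_i < \rank(t_i b) \qquad
 \text{for all } 0 \leq i \leq k \text{ and } b \in B_i. \tag{$*$}
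\end{equation}

Suppose that \eqref{eq:inv} holds in a state where \textsc{Backtrack} or
\textsc{Prove} is applied. Then $\mu_k < \rank(tc)$ for every
$c \in \sip(\Pi)$. Indeed, either $R(tc) = \emptyset$ and thus
$\delta(tc) = \infty$, or $c \sqsubseteq b$ for some $b \in B_k$ and thus
$\mu_k < \rank(tb) \leq \rank(tc)$. So the minimum $\mu_k$ is attained for some
$j < k$, which gives
\begin{equation}\label{eq:earlier}
 k > 0 \qquad\text{and}\qquad \mu_k = \mu_{k-1}.
\end{equation}
As the derivation ends with \textsc{Prove}, where $k = 0$, the claim yields a
contradiction.

We prove \eqref{eq:inv} by induction along the derivation. While $t_i$ stays on
the trace, $\mu_i$ cannot increase, as $\Pi$ only grows. So it suffices to check
each clause when it is inserted into some $B_i$. \textsc{Init} and \textsc{Step}
insert nothing.
\begin{itemize}
\item \textsc{Accelerate} yields the trace $t_j a$ and $B_{j+1} = \{a\}$. By
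 \eqref{eq:trans} and \eqref{eq:mono}, $\delta(t_j a) \leq \delta(t_j aa)$. So
 in the new state, $\mu_{j+1} \leq \rank(t_j a) < \rank(t_j aa)$.
\item \textsc{Covered} inserts $c_k$ into $B_{k-1}$, so we need
 $\mu_{k-1} < \rank(t)$. We have $t = t_j v$ and
 $\delta(t_j d) \leq \delta(t)$. Either $j < k-1$, or
 $v = c_k \sqsubset d$ and hence $h(d) < h(c_k)$. In both cases,
 $\mu_{k-1} \leq \rank(t_j d) < \rank(t)$.
\item \textsc{Backtrack} also needs $\mu_{k-1} < \rank(t)$. This is clear if
 $\delta(t) = \infty$. Otherwise, as $\delta(t) > 0$, there is a
 $c \in \sip(\Phi)$ with $\delta(tc) < \delta(t)$ by \eqref{eq:progress}. Now
 \eqref{eq:earlier} gives $\mu_{k-1} = \mu_k \leq \rank(tc) < \rank(t)$. \qed
\end{itemize}
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If $\Phi \leadsto^* \unsat$, then $\Phi$ is unsatisfiable. If
$\Phi \leadsto^* \sat$, then $\Phi$ is satisfiable, and its least model consists
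of the atoms in the sets $R(t)$, where $t$ ranges over the exhausted traces of
the derivation.
\end{theorem}

\begin{proof}
For every trace $t$, all nodes of $R(t)$ are reachable. So if \textsc{Refute}
applies, then $\bot$ is reachable. If $\Phi \leadsto^* \sat$, then by
Lemma~\ref{lem:cover} the reachable nodes are exactly those in the sets $R(t)$
with $t$ exhausted. An exhausted trace is empty or its last head is not $\bot$.
Hence $\bot$ is unreachable. \qed
\end{proof}

The remaining results refer to the strategies of \cite[Def.~14]{adcl}.

\begin{definition}[Reasonable Strategy]\label{def:rs}
A derivation is \emph{reasonable}, indicated by $\rs$, if it obeys the following
conditions.
\begin{enumerate}
\item[(a)] Suppose that the current trace is $uv$, where the suffix $v$
 satisfies the premise of \textsc{Covered}, and that an earlier state has the
 trace $u$ and the same $\Pi$. Then \textsc{Covered} is applied.
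\item[(b)] \textsc{Step} is not applied if (c) permits \textsc{Accelerate}.
\item[(c)] \textsc{Accelerate} may only use the shortest recursive suffix $v$
 for which $\accel(v)$ is not redundant w.r.t.\ $\sip(\Pi)$.
\item[(d)] On the empty trace, \textsc{Step} only adds facts and conditional
 empty clauses.
\end{enumerate}
\end{definition}

\begin{lemma}[Normal Forms]\label{lem:nf}
Every finite reasonable derivation that does not end in $\sat$ or $\unsat$ can
be extended by a reasonable step.\footnote{In \cite[Thm.~13]{adcl}, this is
stated for arbitrary derivations. Then it fails: for
$\Phi = \{\mathsf{F}(X) \implies \bot\}$, no rule applies after a \textsc{Step}
with the query. Only the reasonable case is needed for non-termination.}
\end{lemma}

\begin{proof}
Apply \textsc{Covered} if (a) demands it, otherwise \textsc{Accelerate} if (c)
permits it, and otherwise \textsc{Step} with an active clause that (d) permits.
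If none of this is possible and $t = \varepsilon$, then \textsc{Prove} applies.
If $t \neq \varepsilon$, then \textsc{Backtrack} applies unless the head of
$c_k$ is $\bot$. In that case \textsc{Refute} applies, since
${\to_t} \neq \emptyset$ and the body of $c_1$ is $\top$ by (d). \qed
\end{proof}

\begin{theorem}[Refutational Completeness]\label{thm:complete}
If $\Phi$ is unsatisfiable, then $\Phi \rs^* \unsat$.
\end{theorem}

\begin{proof}
Let $\delta$ be the distance to $\bot$, so $\delta(\varepsilon) < \infty$. After
\textsc{Init}, we proceed as follows. If $\delta(t) = 0$, apply \textsc{Refute}.
Otherwise, apply \textsc{Accelerate} if (c) permits it. Otherwise, apply
\textsc{Step} with a clause $c \in \sip(\Pi)$ that minimizes $\delta(tc)$ and is
$\sqsubset$-maximal among the minimizers. \textsc{Accelerate} does not increase
$\delta(t)$ by \eqref{eq:trans} and \eqref{eq:mono}, and each \textsc{Step}
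decreases it by \eqref{eq:progress}.

\emph{The chosen clause $c$ is active.} As $\delta(tc)$ is finite, we have
$R(tc) \neq \emptyset$, which also gives (d). We never pop, so $B_k$ is empty,
or $B_k = \{a\}$ where the learned clause $a$ is the last element of $t$. If
$c \sqsubseteq a$, then $ac \sqsubseteq aa \sqsubseteq a$ and hence
$\delta(t) \leq \delta(tc)$, a contradiction.

\emph{The derivation is reasonable.} Conditions (b) and (c) hold by
construction. For (a), consider two states with the same $\Pi$, the earlier one
with trace $u$ and the later one with trace $uv$. By (c), every
\textsc{Accelerate} enlarges $\Pi$, so $v$ was appended by \textsc{Step}s alone.
Let $c$ be its first clause, and let $v \sqsubseteq d \in \sip(\Pi)$. If
$|v| > 1$, then $\delta(ud) \leq \delta(uv) < \delta(uc)$, contrary to the choice
of $c$. If $v = c$, then $d$ is a minimizer too, so $c \not\sqsubset d$. Thus (a)
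never demands \textsc{Covered}.

\emph{The derivation is finite.} It has at most $\delta(\varepsilon)$
\textsc{Step}s. Right after \textsc{Accelerate}, the last clause of the trace is
transitive, so (c) forbids accelerating it on its own. Hence in a run of
consecutive \textsc{Accelerate}s, all but the first shorten the trace. So the
construction stops, and it can only stop with \textsc{Refute}. \qed
\end{proof}

Finally, we return to Example~\ref{ex:three}.

\begin{theorem}[Non-Termination]\label{thm:nonterm}
The CHC problem $\Phi_3$ is satisfiable, but no derivation, reasonable or not,
leads from $\Phi_3$ to $\sat$. Every maximal reasonable derivation from $\Phi_3$
is infinite, so $\rs$ does not terminate.
\end{theorem}

\begin{proof}
As no clause has the head $\bot$, $\Phi_3$ is satisfiable. We identify
$\mathsf{P}(y)$ with $y$. The reachable atoms are the positive integers, and we
regard original and learned rules as relations on this set. The \emph{weight} of
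such a relation $S$ is
\[
 \|S\| := \sup_{x \geq 1} \sum_{y\,:\,(x,y) \in S} \frac{x}{y}.
\]
The weight of a countable union is at most the sum of the weights. As
$\frac{x}{y'} = \frac{x}{y} \cdot \frac{y}{y'}$, the weight of a composition is
at most the product of the weights. Therefore,
\begin{equation}\label{eq:geom}
 \|S\| \leq \tfrac13 \qquad\text{implies}\qquad
 \|S^+\| \leq \textstyle\sum_{n \geq 1} 3^{-n} = \tfrac12.
\end{equation}

The three original rules have weight at most $\frac13$. By induction along a
derivation, every learned rule $\accel(v)$ has weight at most $\frac12$. If $v$
is a single learned rule, then it is transitive, so $\accel(v)$ has the same
relation. Otherwise, $v$ is a single original rule or a sequence of at least two
rules. Then its weight is at most $\max(\frac13, \frac12 \cdot \frac12) =
\frac13$, and \eqref{eq:geom} applies.

If $R(t)$ contains an atom, then the trace $t$ consists of the fact followed by
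a possibly empty sequence $u$ of rules. As $\|{\to_u}\| \leq 1$, we get
\[
 \sum_{y \in R(t)} \frac1y \;\leq\;
 \sum_{x \in \{1,2\}} \frac1x \cdot \|{\to_u}\| \;\leq\; \frac32 .
\]
If $\Phi_3 \leadsto^* \sat$, then finitely many of these sets $R(t)$ would cover
all positive integers by Lemma~\ref{lem:cover}, and the harmonic series would
converge. So no derivation reaches $\sat$. None reaches $\unsat$ by
Theorem~\ref{thm:sound}. By Lemma~\ref{lem:nf}, every finite reasonable
derivation can therefore be extended. \qed
\end{proof}

\section{Related Work and Conclusion}\label{sec:related}

We derived soundness and non-termination of ADCL from one coverage lemma, and
refutational completeness from the distance that underlies this lemma.

\subsubsection*{Related Work}

The calculus and the three results are due to Frohn and Giesl \cite{adcl}, whose
proofs are the only earlier ones that we know of. In \cite{adclnt}, they present
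ADCL in terms of transition relations, as we do, and note that the proofs carry
over. Their later algorithms \cite{abmc,trl} use blocking clauses within bounded
model checking; we make no claims about those.

For \emph{soundness}, \cite{adcl} chooses a refutation that is minimal with
respect to the final set of clauses and argues that no rule can cut it off. The
last two components of our rank come from the order used there. The new
ingredients are the first component and the invariant \eqref{eq:inv}, which
refers only to the clauses learned so far.

This also settles a case that the proof in \cite{adcl} does not address. For
\textsc{Backtrack}, that proof infers that the next clause of the minimal
refutation is blocked. But this clause may be learned only later. For instance,
let $f$ and $f'$ be the facts $\top \implies \mathsf{G}(0)$ and
$\top \implies \mathsf{G}(1)$, let $r$ be
$\mathsf{G}(X) \implies \mathsf{G}(X+1)$, and let $q$ be
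$\mathsf{G}(3) \implies \bot$. From the trace $fr$, \textsc{Covered} (as
$fr \sqsubseteq f'$) and \textsc{Backtrack} block $f$. Afterwards,
$a = \accel(r)$ can be learned from the trace $f'r$. Now $faq$ is a minimal
refutation, although \textsc{Backtrack} has cut it off.

For \emph{completeness}, the idea of taking the step that makes the most
progress, with a maximal clause, is from \cite{adcl}. Measuring progress by
$\delta$ removes the bookkeeping of positions in a fixed refutation. The distance
to an error state is itself a familiar notion from directed model checking
\cite{directed}.

For \emph{non-termination}, we keep the plan of \cite{adcl} to show that
finitely many accelerations cannot cover all runs. There, the obstruction is
that the regular language of a learned clause contains at most one square-free
word, and the problem encodes the differences of the Thue--Morse sequence. The
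same obstruction is used in \cite{adclnt}. Our weight replaces the languages and
the encoding. It is a variant of the Kraft--McMillan sum from coding theory
\cite{mcmillan}, as $n$ original rules contribute a factor of at most $3^{-n}$.
Lemma~\ref{lem:cover} replaces the replay of the derivation with an added query.
That replay uses reasonableness, whereas Theorem~\ref{thm:nonterm} rules out
$\sat$ for all strategies.

Finally, constructing \emph{models} is left as future work in \cite{adcl}.
Theorem~\ref{thm:sound} describes the least model by finitely many resolvents,
whose conditions may need the extended theory and existentially quantified
auxiliary variables. The analogous statement for forward resolution with
subsumption is standard, see, e.g., \cite[Thm.~2]{symex}.

\end{document}
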